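\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Online Exp-Concave and Relatively Smooth Minimization, \\ With a Simpler Proof of the Regret Bound \\ for Self-Concordant Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that online mirror descent with a Legendre function $h$ and learning rate $\eta < 1/L$ faces losses that are $1$-self-concordant barriers and $L$-smooth relative to $h$.
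Tsai, Cheng, and Li proved that its regret against $x$ after $T$ rounds is at most $D_h(x,x_1)/\eta + TL\eta/(1-L\eta)$.
We give a simpler proof, with the following features.
\begin{enumerate}
\item It has one lemma, obtained by comparing three functions with their tangents.
It needs no local norm, no bound on the distance between iterates, and no theorem on self-concordant functions.
\item It applies to all relatively smooth \emph{exp-concave} losses.
\item It halves the second term of the bound.
The new constant is optimal as $L\eta \to 0$.
\end{enumerate}
\end{abstract}

\section{Introduction} \label{sec_intro}

The logarithmic losses of online portfolio selection \citep{Cover1991} and of online learning of quantum states have unbounded gradients, which puts them outside the textbook theory of online mirror descent (OMD).
\citet{Tsai2023} treated both problems with a single general theorem.
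The terminology is recalled in Section~\ref{sec_prelim}.

\begin{theorem}[{\citet[Theorem 8]{Tsai2023}}] \label{thm_original}
Let every loss be a $1$-self-concordant barrier that is $L$-smooth relative to a Legendre function $h$.
For $0 < \eta < 1/L$, the regret of OMD against any feasible $x$ satisfies
\[
R_T(x) \leq \frac{D_h(x,x_1)}{\eta} + \frac{TL\eta}{1-L\eta}.
\]
\end{theorem}

From it, they deduced an $\tilde{O}(T^{2/3}d^{1/3})$ regret bound for a variant of exponentiated gradient, and $\tilde{O}(\sqrt{Td})$ bounds for OMD with the logarithmic barrier and with the log-determinant function.
Here $d$ is the dimension.

Their proof of Theorem~\ref{thm_original}, the only one we know of, has two parts.
\begin{enumerate}
\item The first bounds the regret of a fictitious player who plays $x_{t+1}$ in round $t$ \citep[Lemma 9]{Tsai2023}.
It combines relative smoothness with the optimality of $x_{t+1}$.
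\item The second bounds the distance from $x_t$ to $x_{t+1}$ in the local norm of the loss \citep[Lemma 10]{Tsai2023}.
It uses relative smoothness and optimality again, now in terms of gradients.
It also uses the barrier inequality and a theorem on the monotonicity of gradients of self-concordant functions \citep[Theorem 5.1.8]{Nesterov2018}, which comes from integrating a bound on third derivatives.
\end{enumerate}

In this paper, we replace both parts by one observation:
\emph{the objective that OMD minimizes in each round is bounded below by a constant depending only on $L$ and $\eta$.}
The bound holds throughout the region where the iterates live, so we never need to know how far the algorithm moves.
Its proof takes three lines and uses the barrier assumption only through the concavity of $\eu^{-f_t}$.
The usual telescoping sum then gives a stronger form of Theorem~\ref{thm_original}.

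\paragraph{Notation}
We work in $\mathbb{R}^d$, which may stand for any finite-dimensional real inner product space, such as a space of Hermitian matrices.
The set on which a convex function $f$ is finite is $\dom f$, and $\inte \mathcal{S}$ is the interior of a set $\mathcal{S}$.
Logarithms are natural.

\section{Related Work}

Each ingredient of our proof is classical.
Our contribution is to show that these ingredients suffice for Theorem~\ref{thm_original}.

\subsection{Exp-Concavity}

That self-concordant barriers are exp-concave is a textbook fact \citep[Section 5.3]{Nesterov2018}.
\citet{Tsai2023} mention it in their concluding remarks, in connection with exponential weights, but do not use it to analyze OMD.
The tangent inequality for $\eu^{-f}$ expresses the non-negativity of the L-divergence of \citet{Pal2018}.
A quadratic relaxation of it, valid for bounded gradients and domains, underlies the online Newton step of \citet{Hazan2007}.
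Recently, \citet{DeMarchi2026} combined relative smoothness and exp-concavity to study offline mirror descent.
There the exp-concave function is the regularizer; here it is the loss.

\subsection{Analyses of Mirror Descent}

The telescoping argument we use is standard \citep{Beck2003,Orabona2019} and rests on the three-point identity of \citet{Chen1993}.
It is usually completed by a lower bound on $D_h(y,x_t)$ that is quadratic in $s = \ip{\nabla f_t(x_t), x_t - y}$.
Such a bound follows from strong convexity of $h$ and bounded gradients, or from relative Lipschitz continuity \citep{Zhou2020}.
It is unavailable under the hypotheses of Theorem~\ref{thm_original}:
for $f_t = h = -\log$ on the positive half-line, $D_h(y,x_t) = s - \log(1+s)$ grows only linearly.

\subsection{Comparison with Self-Concordant Regularizers}

The functions $s - \log(1+s)$ and $-\theta - \log(1-\theta)$ form a well-known conjugate pair in the theory of self-concordance \citep[Section 5.1]{Nesterov2018}.
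The last step of our lemma is their Fenchel--Young inequality.
That theory is the basis of the analyses of follow the regularized leader by \citet{Abernethy2012} and \citet{TsaiLinLi2023}.
Those analyses require a self-concordant \emph{regularizer}, so they do not give Theorem~\ref{thm_original}, in which $h$ may be the negative entropy.

\section{Problem Formulation and Preliminaries} \label{sec_prelim}

\subsection{Online Convex Optimization}

Fix a convex set $\mathcal{X} \subseteq \mathbb{R}^d$.
In round $t$, the learner picks $x_t \in \mathcal{X}$ and then sees a proper closed convex loss $f_t$, which may depend on the play so far.
The regret against $x \in \mathcal{X}$ is
\[
R_T(x) \coloneqq \sum_{t=1}^T \bigl( f_t(x_t) - f_t(x) \bigr).
\]

\subsection{Online Mirror Descent}

Fix a Legendre function $h$ with $\mathcal{X}$ contained in the closure of $\dom h$.
We use only that $h$ is convex and is differentiable on $\inte \dom h$.
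Put $\mathcal{X}^\circ \coloneqq \mathcal{X} \cap \inte \dom h$.
For $y \in \mathcal{X}^\circ$, the Bregman divergence is
\[
D_h(x,y) \coloneqq h(x) - h(y) - \ip{\nabla h(y), x - y} \in [0, +\infty].
\]
Starting from $x_1 \in \mathcal{X}^\circ$, OMD with learning rate $\eta > 0$ sets
\begin{equation} \label{eq_omd}
x_{t+1} = \argmin_{y \in \mathcal{X}} \varphi_t(y), \qquad
\varphi_t(y) \coloneqq \eta \ip{\nabla f_t(x_t), y - x_t} + D_h(y, x_t).
\end{equation}
As in \citep{Tsai2023}, the recursion is taken to be well defined: the iterates exist and lie in $\mathcal{X}^\circ$, and $f_t$ is differentiable at $x_t$.

\subsection{Function Class}

\begin{definition}[\citet{Bauschke2017,Lu2018}]
A loss $f$ is \emph{$L$-smooth relative to $h$}, where $L > 0$, if $Lh - f$ is finite and convex on $\mathcal{X}^\circ$.\footnote{Finiteness is not an extra assumption.
If $f_t(y) = +\infty$ for some $y \in \mathcal{X}^\circ$, then convexity of $Lh - f_t$ would force $f_t = +\infty$ on the segment $(x_t, y]$, contradicting differentiability at $x_t$.}
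\end{definition}

\begin{definition}
A loss $f$ is \emph{exp-concave} if $\eu^{-f}$ is concave on $\dom f$.
\end{definition}

\begin{definition}[\citet{Nesterov2018}] \label{def_barrier}
A closed convex function $f$, of class $C^3$ on an open domain, is a \emph{$1$-self-concordant barrier} if, for all $x \in \dom f$ and $u \in \mathbb{R}^d$,
\[
\ip{\nabla f(x), u}^2 \leq \ip{u, \nabla^2 f(x) u}
\quad \text{and} \quad
\lvert D^3 f(x)[u,u,u] \rvert \leq 2 \ip{u, \nabla^2 f(x) u}^{3/2}.
\]
\end{definition}

The first condition in Definition~\ref{def_barrier} says exactly that $f$ is exp-concave, because
\begin{equation} \label{eq_hessian}
\nabla^2 \bigl( \eu^{-f} \bigr) = \eu^{-f} \bigl( \nabla f \, \nabla f^\top - \nabla^2 f \bigr).
\end{equation}
Our proof does not use the second condition.

\section{Main Results}

Throughout this section, $\theta \coloneqq L\eta$ lies in $(0,1)$, and
\begin{equation} \label{eq_c}
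c(\theta) \coloneqq \frac{-\theta - \log(1-\theta)}{\theta}
= \frac{\theta}{2} + \frac{\theta^2}{3} + \frac{\theta^3}{4} + \cdots
\leq \frac{\theta}{2(1-\theta)}.
\end{equation}

\subsection{Online Exp-Concave and Relatively Smooth Minimization}

By \eqref{eq_hessian}, the following result contains Theorem~\ref{thm_original}.

\begin{theorem} \label{thm_main}
Let every loss be exp-concave and $L$-smooth relative to $h$.
For $0 < \eta < 1/L$ and every $x \in \mathcal{X}$, OMD satisfies
\[
R_T(x) \leq \frac{D_h(x,x_1)}{\eta} + T c(L\eta)
\leq \frac{D_h(x,x_1)}{\eta} + \frac{TL\eta}{2(1-L\eta)}.
\]
\end{theorem}

We first bound the objective in \eqref{eq_omd} from below.

\begin{lemma} \label{lem_lower}
For every $t$ and every $y \in \mathcal{X}^\circ$, we have $\varphi_t(y) \geq -\eta \, c(\theta)$.
\end{lemma}

\begin{proof}
Let $s \coloneqq \ip{\nabla f_t(x_t), x_t - y}$.
The convex function $Lh - f_t$ lies above its tangent at $x_t$, and the concave function $\eu^{-f_t}$ lies below its tangent at $x_t$.
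That is,
\[
L D_h(y, x_t) \geq f_t(y) - f_t(x_t) + s
\qquad \text{and} \qquad
0 < \eu^{f_t(x_t) - f_t(y)} \leq 1 + s.
\]
Applying these in turn to $L\varphi_t(y) = -\theta s + L D_h(y,x_t)$ gives
\begin{align*}
L \varphi_t(y)
& \geq (1-\theta) s + f_t(y) - f_t(x_t) \\
& \geq (1-\theta) s - \log(1+s) \\
& \geq \theta + \log(1-\theta) = -L\eta \, c(\theta).
\end{align*}
The last inequality is $\log z \leq z - 1$ at $z = (1-\theta)(1+s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We may assume that $h(x)$ and all $f_t(x)$ are finite, as the claim is trivial otherwise.
Since $\varphi_t - h$ is affine and $x_{t+1}$ minimizes $\varphi_t$ over $\mathcal{X}$,
\[
\varphi_t(x) - \varphi_t(x_{t+1}) - D_h(x, x_{t+1}) = \ip{\nabla \varphi_t(x_{t+1}), x - x_{t+1}} \geq 0.
\]
The convexity of $f_t$, this inequality, and Lemma~\ref{lem_lower} give, in that order,
\begin{align*}
\eta \bigl( f_t(x_t) - f_t(x) \bigr)
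& \leq D_h(x, x_t) - \varphi_t(x) \\
& \leq D_h(x, x_t) - D_h(x, x_{t+1}) - \varphi_t(x_{t+1}) \\
& \leq D_h(x, x_t) - D_h(x, x_{t+1}) + \eta \, c(\theta).
\end{align*}
Sum over $t$, discard $-D_h(x, x_{T+1}) \leq 0$, and divide by $\eta$.
The second bound in the theorem follows from \eqref{eq_c}.
\end{proof}

This also completes the proof of Theorem~\ref{thm_original}.
The rest of the paper records by-products.

\subsection{Tuning the Learning Rate}

\begin{corollary} \label{cor_tuned}
Let the losses be as in Theorem~\ref{thm_main}.
Given $B > 0$, set $\kappa \coloneqq \sqrt{2LB/T}$ and $\eta \coloneqq \kappa / (L(1+\kappa))$.
Then every $x \in \mathcal{X}$ with $D_h(x,x_1) \leq B$ satisfies
\[
R_T(x) \leq \sqrt{2LBT} + LB.
\]
\end{corollary}

\begin{proof}
Here $\theta/(1-\theta) = \kappa$, so Theorem~\ref{thm_main} gives $R_T(x) \leq LB + LB/\kappa + T\kappa/2$.
\end{proof}

The best tuning of Theorem~\ref{thm_original} gives $2\sqrt{LBT} + LB$.
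The three applications recalled in Section~\ref{sec_intro} use only the statement of that theorem, so their derivations are unaffected by the change of proof.

\subsection{Sharpness of the Constant}

The bound $c(\theta) = \theta/2 + O(\theta^2)$ is tight to first order, already for the losses of Theorem~\ref{thm_original}.

\begin{proposition} \label{prop_sharp}
For every $\theta \in (0,1)$, there is a one-dimensional instance satisfying the hypotheses of Theorem~\ref{thm_original} with $L\eta = \theta$, and a point $x \in \mathcal{X}$, such that
\[
\frac{D_h(x,x_1)}{\eta} = \frac{\theta}{8}
\qquad \text{and} \qquad
R_T(x) = T \log \left( 1 + \frac{\theta}{2} \right) \quad \text{for all } T.
\]
\end{proposition}

The instance is given in Appendix~\ref{app_sharp}.
Letting $T \to \infty$ shows that $c(\theta)$ in Theorem~\ref{thm_main} cannot be replaced by anything smaller than $\log(1+\theta/2) = \theta/2 + O(\theta^2)$.

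\section{Concluding Remarks}

Theorem~\ref{thm_original} is a first-order fact.
Relative smoothness bounds the Bregman divergence of $h$ below by that of the loss, and exp-concavity bounds the latter below by $s - \log(1+s)$.
We close with two comments on the scope of the argument.
\begin{enumerate}
\item Theorem~\ref{thm_main} covers strictly more losses than Theorem~\ref{thm_original}.
The function $f(x) = -\log(1-x^4)$ is exp-concave, and it is smooth relative to $x^2/2$ on $[-1/2,1/2]$.
It is not self-concordant with any constant, since $f''(x) \sim 12x^2$ and $f'''(x) \sim 24x$ as $x \to 0$.
\item If $\eu^{-f_t/\nu}$ is concave for some $\nu > 0$, as for $\nu$-self-concordant barriers, then $R_T(x) \leq D_h(x,x_1)/\eta + \nu T c(L\eta)$.
To see this, apply Theorem~\ref{thm_main} to the losses $f_t/\nu$ with smoothness parameter $L/\nu$ and learning rate $\nu\eta$, which produce the same iterates.
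\end{enumerate}

\appendix

\section{Proof of Proposition \ref{prop_sharp}} \label{app_sharp}

Let $a \coloneqq \theta/(2+\theta)$ and $\sigma_t \coloneqq (-1)^{t+1}$.
Take
\[
\mathcal{X} = [-a,a], \qquad h(y) = \frac{y^2}{2}, \qquad f_t(y) = -\log(1+\sigma_t y), \qquad x_1 = -a.
\]
We have $f_t'(y)^2 = f_t''(y) = (1+\sigma_t y)^{-2}$ and $\lvert f_t'''(y) \rvert = 2(1+\sigma_t y)^{-3}$.
Hence $f_t$ is a $1$-self-concordant barrier, and it is $L$-smooth relative to $h$ on $\mathcal{X}$ with $L = (1-a)^{-2}$.
Choose $\eta = 2a(1-a)$, so that $L\eta = 2a/(1-a) = \theta$.

With this $h$, OMD is projected gradient descent.
If $x_t = -\sigma_t a$, then
\[
x_t - \eta f_t'(x_t) = -\sigma_t a + \frac{\eta \sigma_t}{1-a} = \sigma_t a \in \mathcal{X},
\]
so $x_{t+1} = -\sigma_{t+1} a$.
By induction, the learner loses $-\log(1-a) = \log(1+\theta/2)$ in every round, while $x = 0$ loses nothing.
Finally, $D_h(0,x_1)/\eta = a/(4(1-a)) = \theta/8$.
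\qed

\end{document}
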